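\documentclass[a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{enumerate}
\usepackage[colorlinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ESS}{\operatorname{ESS}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{thrm}{Theorem}
\newtheorem{lemm}[thrm]{Lemma}
\newtheorem{coro}[thrm]{Corollary}
\theoremstyle{definition}
\newtheorem{deff}[thrm]{Definition}
\theoremstyle{remark}
\newtheorem{rmrk}[thrm]{Remark}
\newtheorem{exmp}[thrm]{Example}

\title{\bf Infinite Variance and Moment Limits for Path Integral AMIS with Discarding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thijssen and Kappen proposed discarding old samples as a cheap substitute for the balance heuristic in Adaptive Multiple Importance Sampling (AMIS), and found that it gives a good estimated effective sample size (ESS). We study the moments of their estimator, for Wiener integrals and their path integral adaptation with unclipped drifts. In the settings of their two experiments (constant drifts with one sample per iteration, and affine feedback), every discarding rule has infinite variance from the second iteration on, so the true ESS is zero. For Gaussian integrands and constant drifts in dimension at least two, we determine the largest and the smallest moment index that a discarding rule can have, for all batch sizes. Discarding nothing attains the largest. With batches of at least two samples, maximizing the estimated ESS attains the smallest. If the precision of the integrand is at most $(2\sqrt2-1)/4$, no rule and no batch sizes keep the variance finite, and this threshold is sharp. On their benchmark with constant drifts and two samples per iteration, discarding nothing asymptotically reaches the ESS of the best constant drift, while optimized discarding has ESS zero from the third iteration on.
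\end{abstract}

\section{Introduction}\label{sect:intro}

The accuracy of an Importance Sampling (IS) estimate depends on the proposal distribution, and a good proposal is seldom known beforehand. Adaptive methods learn one from the weighted samples drawn so far. The classical update moves the mean of the proposal to the weighted sample mean \cite{oh, boer}. For diffusion processes, where a proposal is specified by a drift, the corresponding update is the path integral adaptation \cite{ruiz, tk}.

An adaptive method must also combine the samples from its successive proposals. Adaptive Multiple Importance Sampling (AMIS) \cite{cornuet} uses the balance heuristic \cite{veach}, at a cost that is quadratic in the number of iterations. Thijssen and Kappen \cite{tk} proposed to keep the ordinary weights and to discard the early samples, whose occasional very large weights would otherwise spoil the estimate. They proved consistency without discarding under a uniform $L^r$ bound on the weights, with $r>1$, and verified this bound for bounded drifts. Their adaptation, however, does not bound the drift. Its efficiency was assessed numerically, by a sample estimate of the Effective Sample Size (ESS). In those experiments the discarding time that maximizes this estimate did almost as well as the balance heuristic.

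The existing theory does not settle the true ESS of these algorithms, which is defined through the variance. Marin, Pudlo and Sedki \cite{marin} prove almost sure convergence for a scheme that learns from the last batch only. Delyon and Portier \cite{delyon} obtain a central limit theorem with the oracle variance when the parameter set is compact. Akyildiz and M\'iguez \cite{akyildiz} bound the mean squared error of gradient updates that are projected onto a compact set. Owen and Zhou \cite{owen} give nearly optimal fixed weights for the iterations under the assumption that each has finite variance, and they warn against weights based on estimated variances.

On the negative side, it is well known that the estimated ESS can miss large weights that have not yet been seen \cite{chatterjee, elvira}, and that rare paths can dominate a variance \cite{glasserman}. It is also known that a proposal that is too narrow gives infinite variance \cite{koopman}, and that a Kullback--Leibler fit of the covariance can produce such a proposal \cite{lorek}. These failures concern a single proposal. In our main setting every individual proposal has bounded weights, and the heavy tail comes from the adaptation alone.

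In this work we determine how many moments discarding can deliver. First, we show that every discarding rule has infinite variance in the settings of the two experiments of \cite{tk}. One might hope to repair this with larger batches or a better rule. Our main result, for Gaussian integrands and constant drifts in dimension $d\geq2$, gives the exact limits of such repairs. Write $r_K$ for the supremum of the orders of the finite moments after $K$ iterations. With at least two samples per batch,
\begin{align*}
r_K(\text{ESS-optimized rule})\ \leq\ r_K(\text{any rule})\ \leq\ r_K(\text{no discarding}),
\end{align*}
and we identify both ends. For a constant batch size $M$ the left end is $1+M/K+\mathcal O(K^{-2})$. For wide integrands the right end eventually falls below $2$, however large the batches are. Finally, for sufficiently narrow Gaussian integrands and a sufficiently large constant batch size, we prove that the algorithm without discarding attains the variance of the best constant drift asymptotically. On the benchmark of \cite{tk}, two samples per batch are enough for this.

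Our negative results concern moments at a fixed iteration. They do not rule out almost sure consistency or a central limit theorem, and the events behind them are very rare when the batches are large.

\paragraph{Outline.}
Section~\ref{sect:algo} recalls the algorithm, and Section~\ref{sect:inf} proves infinite variance for general integrands. Sections~\ref{sect:index}--\ref{sect:flat} treat Gaussian integrands: we find the best and worst rules in Section~\ref{sect:index}, derive explicit thresholds in Section~\ref{sect:thresholds}, and prove efficiency without discarding in Section~\ref{sect:flat}. Section~\ref{sect:exmp} applies the results to the benchmark.

\section{Path integral AMIS with discarding}\label{sect:algo}

In this section we recall the algorithm of \cite[Sections 4 and 6]{tk} and the two notions of ESS used there.

Let $Q$ be the law of a standard $d$-dimensional Brownian motion $(X_t)_{0\leq t\leq1}$, and let $h>0$ be a measurable function of the path with $\psi=\E_Q[h(X)]<\infty$. We use drifts $u(x)=Ag(x)$, where the basis is either $g=1$ (constant drifts) or $g=(1,x)$ (affine feedback). The law $P^u$ of $dX_t=u(X_t)dt+dW_t$, $X_0=0$, is equivalent to $Q$, with
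\begin{align*}
\frac{dQ}{dP^u}=\exp\left(-\int_0^1u(X_t)^\top dX_t+\frac12\int_0^1|u(X_t)|^2dt\right).
\end{align*}
The batch sizes $N_1,N_2,\ldots$ are deterministic, and $n_k=N_1+\cdots+N_k$. Paths are simulated exactly.

\begin{algorithm}
\caption{Path integral AMIS with discarding}\label{algo}
Set $A_1=0$. For $k=1,2,\ldots$ do
\begin{description}
\item[Generation.] Draw $N_k$ independent paths $X^{k,n}$ from $P_k=P^{A_kg}$, and compute their weights $Y^k_n=h(X^{k,n})\frac{dQ}{dP_k}(X^{k,n})$.
\item[Discarding.] Choose $t_k\in\{0,\ldots,k-1\}$ and retain the batches $t_k+1,\ldots,k$.
\item[Output.] Return the average $\hat\psi_k$ of the retained weights.
\item[Adaptation.] With sums over the retained paths, set
$$A_{k+1}=\Big(\sum Y\int_0^1dX_t\,g(X_t)^\top\Big)\Big(\sum Y\int_0^1g(X_t)g(X_t)^\top dt\Big)^{-1}.$$
\end{description}
\end{algorithm}

A \emph{discarding rule} chooses each $t_k$ in Algorithm~\ref{algo} as an arbitrary measurable function of the paths drawn so far. Examples are the \emph{flat} rule $t_k=0$, the \emph{non-mixing} rule $t_k=k-1$, and the rule $t_k=\lceil k/2\rceil$ for $k\geq2$. The \emph{ESS-optimized} rule chooses $t_k$ to maximize the estimated ESS of the retained weights,
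\begin{align*}
\widehat{\ESS}=\Big(\sum Y\Big)^2\Big/\sum Y^2.
\end{align*}
Our results hold for any way of breaking ties, and also if the maximum is restricted to $t_k\geq1$ for $k\geq2$, as in \cite{tk}. The quantity $\widehat\ESS$ is used in \cite[Section 7]{tk} as an approximation of the true ESS,
\begin{align*}
\ESS_K=\frac{n_K}{1+n_K\Var[\hat\psi_K]\,\psi^{-2}}.
\end{align*}

Every rule retains the newest batch, so
\begin{align}\label{eq:sandwich}
\frac{Y^K_1}{n_K}\ \leq\ \hat\psi_K\ \leq\ \sum_{k\leq K}\sum_{n\leq N_k}Y^k_n.
\end{align}
In particular $\E[\hat\psi_K]\leq n_K\psi$. We define the \emph{moment index}
\begin{align*}
r_K=\sup\{r\geq1:\E[\hat\psi_K^r]<\infty\}.
\end{align*}

When $g=1$, the end points of batch $k$ are $A_k+\xi^k_n$, where all $\xi^k_n$ are independent standard normal vectors. The new drift $A_{k+1}$ is then the weighted mean of the retained end points.

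\section{Infinite variance of discarding-AMIS}\label{sect:inf}

In this section we treat the settings of the two experiments in \cite{tk}. The particular integrand used there plays no role.

\begin{thrm}\label{thrm:inf}
Suppose that either
\begin{enumerate}[(a)]
\item $g=1$ and $N_1=1$, or
\item $g=(1,x)$ and $h$ depends only on $X_1$.
\end{enumerate}
Then $\Var[\hat\psi_K]=\infty$ and $\ESS_K=0$, for every discarding rule and every $K\geq2$.
\end{thrm}

\begin{proof}
By Eq.~(\ref{eq:sandwich}) it suffices to show that $\E[(Y^K_1)^2]=\infty$. Given the earlier batches, the second moment of $Y_1^K$ is $\E_Q[h^2\,dQ/dP_K]$.

(a) Fix a unit vector $e$, and put $c=\E_Q[h^2\exp(-|X_1|^2/2);\,e^\top X_1\leq0]>0$. Since $dQ/dP_K=\exp(|A_K-X_1|^2/2-|X_1|^2/2)$, the conditional second moment is at least $c\exp(w^2/2)$ whenever $e^\top A_K\geq w\geq0$.

Take $w=e^\top\xi^1_1$, and suppose that $e^\top\xi^k_n\geq0$ for all $2\leq k<K$ and all $n$. Each $A_k$ with $k\geq2$ is a convex combination of earlier end points. By induction, all end points of the first $K-1$ batches lie in the half-space $\{x:e^\top x\geq w\}$, and so does $A_K$. Therefore
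\begin{align*}
\E[(Y^K_1)^2]\geq c\,2^{-(n_{K-1}-1)}\int_0^\infty\exp(w^2/2)\,\frac{\exp(-w^2/2)}{\sqrt{2\pi}}\,dw=\infty.
\end{align*}

(b) Write the drift of $P_K$ as $u(x)=u_0+Bx$. We first show that the conditional second moment is infinite if $|Be|>\pi$ for some unit vector $e$. Apply the Cameron--Martin formula with the shift $R\sin(\pi t)e$, which leaves $X_1$ unchanged. As $\int_0^1\sin(\pi t)\cos(\pi t)dt=0$, it gives
\begin{align*}
\E_Q\Big[h^2\frac{dQ}{dP^u}\Big]=\E_Q\Big[h^2\exp\Big(L_0+RL_1+\tfrac14R^2\big(|Be|^2-\pi^2\big)\Big)\Big],
\end{align*}
where $L_0$ and $L_1$ are finite random variables that do not depend on $R$. Letting $R\to\infty$, Fatou's lemma shows that the left side is infinite.

It remains to show that the operator norm $\|B\|$ exceeds $\pi$ with positive probability. All proposals are equivalent to $Q$. Hence, with positive probability, all paths of the first $K-1$ batches stay in the ball of radius $\varepsilon=1/4$ around $0$. Let $v$, $m$, $C$ and $D$ be the weighted means, over the retained paths, of $X_1$, $\int X_tdt$, $\int X_tX_t^\top dt$ and $\int dX_t\,X_t^\top$. The adaptation step reads $u_0+Bm=v$ and $u_0m^\top+BC=D$, so that
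\begin{align*}
B(C-mm^\top)=D-vm^\top.
\end{align*}
By It\^o's formula $\tr D\leq(\varepsilon^2-d)/2$, so the right side has trace at most $(3\varepsilon^2-d)/2$. The matrix $C-mm^\top$ is positive semi-definite with trace at most $\varepsilon^2$. Hence $\|B\|\geq(d-3\varepsilon^2)/(2\varepsilon^2)=8d-\frac32>\pi$.
\end{proof}

\begin{rmrk}\label{rmrk:balance}
For bounded $h$ the balance heuristic has no such problem. It gives a path the weight $h\big/\sum_{l\leq K}\frac{N_l}{n_K}\frac{dP_l}{dQ}$. Since $P_1=Q$, its output is at most $(n_K/N_1)\sup h$. This is the defensive mixture bound of \cite{hesterberg}.
\end{rmrk}

\section{The best and the worst discarding rule}\label{sect:index}

In this section we allow arbitrary batch sizes and find the extreme values of the moment index. Throughout Sections~\ref{sect:index}--\ref{sect:flat} we take $g=1$ and
\begin{align}\label{eq:h}
h(X)=\exp\left(-\tfrac\lambda2|X_1-z|^2\right),\qquad\lambda>0,\quad z\in\R^d.
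\end{align}

Put $s=1+\lambda$ and $\mu=\lambda z/s$. Under the zero variance measure $h\,dQ/\psi$ the end point has law $\mathcal N(\mu,I/s)$. We center at $\mu$ and normalize the weights, writing
\begin{align*}
a_k=A_k-\mu,\qquad x^k_n=a_k+\xi^k_n,\qquad y^k_n=Y^k_n/\psi.
\end{align*}
Then $y^k_n=s^{d/2}\exp(\ell(a_k,x^k_n)/2)$, where
\begin{align}\label{eq:level}
\ell(a,x)=|x-a|^2-s|x|^2=\frac s\lambda|a|^2-\lambda\Big|x+\frac a\lambda\Big|^2.
\end{align}
We call $\ell(a_k,x_n^k)$ the \emph{level} of the sample. For each fixed drift the weights are bounded. A Gaussian integral gives, for $r\geq1$,
\begin{align}\label{eq:moment}
\E[(y^k_n)^r\mid\mathcal F_{k-1}]=c_r\exp\left(\tfrac12\kappa(r)|a_k|^2\right),\qquad
\kappa(r)=\frac{s\,r(r-1)}{1+\lambda r},
\end{align}
where $c_r=s^{dr/2}(1+\lambda r)^{-d/2}$ and $\mathcal F_k$ is generated by the first $k$ batches. The function $\kappa$ is an increasing bijection from $[1,\infty)$ to $[0,\infty)$, with $\kappa'(1)=1$ and $\kappa(2)=2s/(2s-1)>1$.

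By Eq.~(\ref{eq:moment}), the moment index depends on how much noise is needed to carry the drift far from its optimum. Far away, the weighted mean essentially jumps to the retained sample with the highest level. There are then two ways to move outward. A whole batch can move, provided that the older and heavier samples get discarded. Alternatively, one sample can overshoot to the other side of the optimum and receive a record weight, which no rule can prevent. The following constants measure the noise needed when both moves are available, and when only the second is available after the first batch.

\begin{deff}\label{deff:gamma}
Let $K\geq2$ and $\eta(a,x)=|x+a/\lambda|-(s/\lambda)|a|$. A \emph{ladder} is a sequence $b_1=0,b_2,\ldots,b_K$ in $\R^d$ with $\eta_l:=\eta(b_l,b_{l+1})\geq0$ for all $l<K$. Its cost is
\begin{align*}
\sum_{l<K}\left(|b_{l+1}-b_l|^2+(N_l-1)\eta_l^2\right).
\end{align*}
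Let $\Gamma^-_K$ be the infimum of the cost over ladders with $|b_K|=1$.

Call radii $0<\rho_1<\cdots<\rho_j$ \emph{admissible} if $s\rho_i^2-\lambda\rho_1^2\leq(\rho_i+\rho_{i-1})^2$ for $2\leq i\leq j$. Their cost is
\begin{align*}
N_1\rho_1^2+\sum_{i=2}^j\left(s\rho_i^2-\lambda\rho_1^2\right).
\end{align*}
Let $\Gamma^+_K$ be the infimum of the cost over admissible radii with $1\leq j<K$ and $\rho_j=1$.
\end{deff}

\begin{thrm}[Extreme moment indices]\label{thrm:main}
Let $g=1$, let $h$ be given by Eq.~(\ref{eq:h}), and let $d\geq2$ and $K\geq2$. For all batch sizes and every discarding rule,
\begin{align*}
\Gamma^-_K\leq\kappa(r_K)\leq\Gamma^+_K.
\end{align*}
The flat rule attains the upper bound and the non-mixing rule attains the lower bound. If $N_1,\ldots,N_{K-1}\geq2$, then the ESS-optimized rule also attains the lower bound.
\end{thrm}

The proof follows the usual pattern of a large deviation argument. We first identify the limits of the algorithm under large noise and bound their cost. We then construct events that realize the cheapest limits.

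\begin{deff}
A \emph{skeleton} of length $k$ consists of points $a_1=0,a_2,\ldots,a_{k+1}$, points $x^l_n$ for $l\leq k$ and $n\leq N_l$, and times $t_l\in\{0,\ldots,l-1\}$, subject to the following condition. The \emph{leaders} at time $l$ are the points of maximal level $\ell(a_j,x_n^j)$ in the batches $t_l<j\leq l$, and $a_{l+1}$ must lie in their convex hull. The cost of the skeleton is $\sum_{l,n}|x^l_n-a_l|^2$. The skeleton is \emph{flat} if all $t_l=0$.
\end{deff}

\begin{lemm}\label{lemm:skeleton}
A skeleton of length $k<K$ has cost at least $\Gamma^-_K|a_{k+1}|^2$. If it is flat, its cost is at least $\Gamma^+_K|a_{k+1}|^2$.
\end{lemm}

\begin{proof}
Let $C_l$ be the cost of the first $l$ batches. Let $m_l$ be the largest norm of a point in these batches that has maximal level within its own batch, and put $m_0=C_0=0$. Then $|a_{l+1}|\leq m_l$. We claim that every point of norm at most $m_l$ is the last point $b_{l+1}$ of a ladder of cost at most $C_l$. This gives the first statement, because the last point of a ladder can be repeated at no cost.

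The claim is trivial for $l=0$. Ladders can be shrunk and transformed orthogonally, so in the induction step it suffices to reach one point of norm $m_l$. If $m_l=m_{l-1}$, repeat the last point. Otherwise write $a=a_l$, and let $x$ be a point of maximal level in batch $l$ with $|x|=m_l>|a|$.

Suppose that $\eta(a,x)\geq0$. By Eq.~(\ref{eq:level}), every other point $x'$ of the batch has $|x'+a/\lambda|\geq|x+a/\lambda|$. The triangle inequality then gives $|x'-a|\geq\eta(a,x)$. So appending $x$ to a ladder that ends at $a$ adds at most $C_l-C_{l-1}$ to its cost.

Suppose instead that $\eta(a,x)<0$. Since $\eta(0,x)>0$, there is a $\tau\in(0,1)$ with $\eta(\tau a,x)=0$. This means that $\ell(\tau a,x)=\ell(\tau a,\tau a)$, so
\begin{align*}
|x-\tau a|^2=s\left(|x|^2-\tau^2|a|^2\right)>|x|^2-\tau^2|a|^2.
\end{align*}
It follows that $x^\top a<\tau|a|^2$, and hence $|x-\tau a|\leq|x-a|$. Appending $x$ to a ladder that ends at $\tau a$ adds $|x-\tau a|^2\leq C_l-C_{l-1}$ to its cost. This proves the claim.

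Now let the skeleton be flat, with $a_{k+1}\neq0$, and put $\rho_1=\min_n|x^1_n|$. Levels in the first batch equal $-\lambda|x_n^1|^2$. So every leader, at any time, has level at least $-\lambda\rho_1^2$, and leaders from the first batch have norm $\rho_1$.

Among all leaders of norm at least $|a_{k+1}|$, choose one from the earliest batch. If this is batch $l\geq2$, choose in the same way a leader of norm at least $|a_l|$. It comes from a batch before $l$, and so its norm is strictly smaller than that of the previous choice. Continue until the first batch is reached. In reverse order, the chosen points have norms $\rho_1<\cdots<\rho_j$, with $j\leq k$ and $\rho_j\geq|a_{k+1}|$. For $i\geq2$, if the $i$-th point $x$ lies in batch $l$, then
\begin{align*}
s\rho_i^2-\lambda\rho_1^2\leq|x-a_l|^2\leq(\rho_i+\rho_{i-1})^2.
\end{align*}
We have $\rho_1>0$: this is clear if $j=1$, and otherwise $\rho_1=0$ would give $s\rho_2^2\leq\rho_2^2$. So the radii are admissible, and their cost is at most that of the skeleton. By homogeneity their cost is at least $\Gamma^+_K\rho_j^2$.
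\end{proof}

\begin{lemm}\label{lemm:finite}
Every rule has $\kappa(r_K)\geq\Gamma^-_K$, and the flat rule has $\kappa(r_K)\geq\Gamma^+_K$.
\end{lemm}

\begin{proof}
Let $\Gamma$ be the relevant constant, and fix $0<\Gamma'<\Gamma$ and $1\leq k<K$. Put $\Xi=\sum_{l\leq k}\sum_n|\xi^l_n|^2$. We claim that $\Gamma'|a_{k+1}|^2-\Xi$ is bounded above, uniformly over all values of the noise and all permitted discarding times.

Suppose that it tends to infinity along a sequence. Since $|a_{l+1}|\leq|\mu|+l\sqrt\Xi$ for $l\leq k$, we have $\Xi\to\infty$. Pass to a subsequence along which the discarding times are constant and along which all $a_l/\sqrt\Xi$, all $x^l_n/\sqrt\Xi$ and all coefficients in the weighted means converge. The ratio of two weights is $\exp(\Xi(\Delta+o(1))/2)$, where $\Delta$ is the difference between the levels of the limit points. So the limiting coefficients vanish except on leaders. The limit is therefore a skeleton of cost $1$, flat if the rule is flat, with $\Gamma'|a_{k+1}|^2\geq1$. This contradicts Lemma~\ref{lemm:skeleton}.

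Since $\Xi$ has a chi-squared law, the claim gives $\E\exp(\kappa(r)|a_{k+1}|^2/2)<\infty$ whenever $\kappa(r)<\Gamma'$. Now use Eqs.~(\ref{eq:sandwich}) and (\ref{eq:moment}).
\end{proof}

For the reverse inequalities we use the following consequence of the same two equations. Suppose that $b\neq0$ and that, for all large $R$,
\begin{align}\label{eq:event}
a_K=Rb+\mathcal O(1)\quad\text{on an event of probability at least}\quad\exp\left(-\tfrac12cR^2-\mathcal O(R)\right).
\end{align}
Then $\E[(Y_1^K)^r]=\infty$ whenever $\kappa(r)|b|^2>c$, and so $\kappa(r_K)\leq c/|b|^2$. Here and in the next two proofs, implied constants are deterministic and independent of $R$.

\begin{lemm}\label{lemm:ess}
The non-mixing rule has $\kappa(r_K)\leq\Gamma^-_K$. So does the ESS-optimized rule, if $N_1,\ldots,N_{K-1}\geq2$.
\end{lemm}

\begin{proof}
Every ladder can be written as $b_{l+1}=-b_l/\lambda+((s/\lambda)|b_l|+\eta_l)e_l$ with unit vectors $e_l$. By continuity in the $\eta_l$, it suffices to prove Eq.~(\ref{eq:event}) for a ladder with all $\eta_l>0$, where $b=b_K$ and $c$ is its cost. The levels along such a ladder strictly decrease:
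\begin{align}\label{eq:decrease}
\ell(b_l,b_{l+1})<\ell(b_l,b_l)=-s|b_l|^2\leq\ell(b_{l-1},b_l).
\end{align}
We will make each batch dominated by one sample, but slightly less so than the batch before it. The ESS-optimized rule then keeps only the newest batch.

Let $v_l=b_l/|b_l|$, or any unit vector if $b_l=0$. Put $\sigma_l=|b_{l+1}+b_l/\lambda|>0$ and $\delta_l=R^{l-K}$. Let $E_l$ be the event that $|x^l_1-Rb_{l+1}|\leq1$ and that each $x_n^l$ with $n\geq2$ satisfies
\begin{align*}
x^l_n=-a_l/\lambda+\varrho v\ \text{ with }\ \varrho>0,\ |v|=1,\ |v-v_l|\leq1/R,\qquad\delta_l\leq y^l_n/y^l_1\leq2\delta_l.
\end{align*}
We show by induction that $a_{l+1}=Rb_{l+1}+\mathcal O(1)$ on $E_1\cap\cdots\cap E_l$, for $l<K$. This holds for $l=0$, since $a_1=-\mu$.

Assume that $a_l=Rb_l+\mathcal O(1)$. On $E_l$ we have $\varrho_1:=|x^l_1+a_l/\lambda|=R\sigma_l+\mathcal O(1)$, and $y^l_n/y^l_1=\exp(-\lambda(\varrho^2-\varrho_1^2)/2)$ by Eq.~(\ref{eq:level}). So $\varrho^2$ ranges over an interval of length $(2\log2)/\lambda$, at distance $\mathcal O(\log R)$ from $\varrho_1^2$. Given $x_1^l$, the set allowed for $x^l_n$ thus has volume at least a constant times $1/R$. It lies within distance $\mathcal O(1)$ of $R(-b_l/\lambda+\sigma_lv_l)=R(b_l+\eta_lv_l)$. Hence
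\begin{align}\label{eq:prob}
\Pr(E_l\mid\mathcal F_{l-1})\geq\exp\left(-\tfrac12R^2\left(|b_{l+1}-b_l|^2+(N_l-1)\eta_l^2\right)-\mathcal O(R)\right).
\end{align}

Next we find the ESS-optimized time $t_l$ on $E_1\cap\cdots\cap E_l$. Suppose that the batches $j,\ldots,l$ are retained, and write their total weight as $(1+\epsilon_j)y^j_1$. We have $\log y^i_1=R^2\ell(b_i,b_{i+1})/2+\mathcal O(R)$. By Eq.~(\ref{eq:decrease}), the contribution to $\epsilon_j$ of the batches after $j$ is exponentially small in $R^2$. So $\epsilon_j=\mathcal O(\delta_j)$, and for large $R$
\begin{align*}
1+\epsilon_j\leq\frac{(1+\epsilon_j)^2}{1+\epsilon_j^2}\leq\widehat\ESS\leq(1+\epsilon_j)^2\leq1+3\epsilon_j.
\end{align*}
Since $N_l\geq2$ we have $\epsilon_l\geq\delta_l$, whereas $\epsilon_j=\mathcal O(\delta_l/R)$ for $j<l$. For large $R$ the unique maximizer is therefore $t_l=l-1$.

For both rules it follows that $a_{l+1}=x^l_1+\mathcal O(R\delta_l)=Rb_{l+1}+\mathcal O(1)$. This completes the induction, and multiplying the bounds (\ref{eq:prob}) gives Eq.~(\ref{eq:event}).
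\end{proof}

\begin{lemm}\label{lemm:any}
If $d\geq2$, every rule has $\kappa(r_K)\leq\Gamma^+_K$.
\end{lemm}

\begin{proof}
Take admissible radii with $j<K$ and $\rho_j=1$. For $2\leq i\leq j$, the number $s\rho_i^2-\lambda\rho_1^2$ lies between $(\rho_i-\rho_{i-1})^2$ and $(\rho_i+\rho_{i-1})^2$. Since $d\geq2$, there are points $b_1=0,b_2,\ldots,b_{j+1}$ with
\begin{align*}
|b_{i+1}|=\rho_i,\qquad|b_{i+1}-b_i|^2=s\rho_i^2-\lambda\rho_1^2\qquad(1\leq i\leq j).
\end{align*}
The cost of the radii is $c=N_1|b_2|^2+\sum_{i=2}^j|b_{i+1}-b_i|^2$, and all the levels $\ell_i=\ell(b_i,b_{i+1})$ equal $-\lambda\rho_1^2<0$.

The function $\ell(b_i,\cdot)$ is a concave quadratic with non-negative maximum. So an arbitrarily small move of $b_{i+1}$ can raise $\ell_i$, and it does not affect $\ell_1,\ldots,\ell_{i-1}$. Make such a move for $i=j,j-1,\ldots,2$, each time small enough to preserve the strict inequalities already obtained. This gives $\ell_1<\cdots<\ell_j$, with arbitrarily small changes in $c$ and $|b_{j+1}|$. It suffices to prove Eq.~(\ref{eq:event}) for the new $c$ and $b=b_{j+1}$.

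Put $b_l=b_{j+1}$ for $l>j+1$. Consider the event that
\begin{itemize}
\item every point of the first batch is within distance $1$ of $Rb_2$;
\item $|x^l_1-Rb_{l+1}|\leq1$ for $2\leq l\leq j$;
\item all other samples in the batches $2,\ldots,K-1$ have $|\xi^l_n|\leq1$.
\end{itemize}
On this event $a_{l+1}=Rb_{l+1}+\mathcal O(1)$ for all $l<K$, whatever the discarding times. This is clear for $l=1$, and we proceed by induction.

Let $2\leq l\leq j$. Up to $\mathcal O(R)$, the level of $x^l_1$ is $R^2\ell_l$. Every other level so far is $R^2\ell_i$ with $i<l$, or $-sR^2|b_i|^2\leq R^2\ell_{i-1}$ with $2\leq i\leq l$. So $x^l_1$ outweighs all other samples by a factor exponential in $R^2$, and it is retained because it is in the newest batch.

Let $l>j$. The points of the batches $j+1,\ldots,l$ are all $Rb_{j+1}+\mathcal O(1)$. If an earlier batch is retained too, then so is $x^j_1=Rb_{j+1}+\mathcal O(1)$, and this point outweighs all others in the first $j$ batches by the same kind of factor. This completes the induction.

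Conditioning successively on the batches, we find that the event has probability at least $\exp(-cR^2/2-\mathcal O(R))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thrm:main}]
Combine Lemmas~\ref{lemm:finite}, \ref{lemm:ess} and \ref{lemm:any}.
\end{proof}

\section{Thresholds for finite moments}\label{sect:thresholds}

In this section we evaluate the constants of Theorem~\ref{thrm:main} and ask what larger batches can achieve. Put
\begin{align*}
H_K=\sum_{k<K}\frac1{N_k},\qquad
\Gamma^\star=\begin{cases}\sqrt s/(2-\sqrt s)&\text{if }\lambda<3,\\ \infty&\text{if }\lambda\geq3.\end{cases}
\end{align*}

\begin{lemm}\label{lemm:values}
For $K\geq2$ the following hold.
\begin{enumerate}[(i)]
\item $H_K\leq1/\Gamma^-_K\leq H_K+1/s$. If $1/N_1+1/N_2\geq1/s$, then $\Gamma^-_K=1/H_K$.
\item $\min(N_1,s)\leq\Gamma^+_K\leq N_1$.
\item $\Gamma^+_K<\Gamma^\star$ for $K\geq2+N_1/\lambda$, and $\inf_K\Gamma^+_K\to\Gamma^\star$ as $N_1\to\infty$.
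\end{enumerate}
\end{lemm}
\begin{proof}
See Appendix~\ref{appendix}.
\end{proof}

\begin{coro}\label{coro:ess}
In the setting of Theorem~\ref{thrm:main}, use the ESS-optimized rule with all $N_k\geq2$. Then $\ESS_K=0$ as soon as $H_K\geq1$, and $r_K\to1$ if and only if $\sum_k1/N_k=\infty$. For a constant batch size $M\geq2$ we have $\ESS_K=0$ for all $K>M$, and
\begin{align*}
r_K=1+\frac MK+\mathcal O(K^{-2}).
\end{align*}
\end{coro}
\begin{proof}
We have $\kappa(r_K)=\Gamma^-_K$. Apply Lemma~\ref{lemm:values}(i), and recall that $\kappa(2)>1$, $\kappa(1)=0$ and $\kappa'(1)=1$.
\end{proof}

Convergence of $\sum1/N_k$ is also the condition under which \cite{marin} proves almost sure convergence, for an update that is not self-normalized. The next result applies to all rules and all batch sizes.

\begin{coro}\label{coro:ceiling}
In the setting of Theorem~\ref{thrm:main}, let $r>1$.
\begin{enumerate}[(i)]
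\item If $\kappa(r)\geq\Gamma^\star$, then $\E[\hat\psi_K^r]=\infty$ for every discarding rule, all batch sizes and all $K\geq2+N_1/\lambda$.
\item If $\kappa(r)<\Gamma^\star$, then the flat rule with a sufficiently large $N_1$ has $\E[\hat\psi_K^r]<\infty$ for all $K$.
\end{enumerate}
In particular, some choice of rule and batch sizes has finite variance at every iteration if and only if
\begin{align*}
\lambda>\frac{2\sqrt2-1}4\approx0.457.
\end{align*}
\end{coro}
\begin{proof}
Parts (i) and (ii) follow from Theorem~\ref{thrm:main} and Lemma~\ref{lemm:values}(iii). For $s<4$, the inequality $\kappa(2)<\Gamma^\star$ is equivalent to $4s-4\sqrt s-1>0$, that is, to $\sqrt s>(1+\sqrt2)/2$.
\end{proof}

It is thus the easy problems, in which $h$ varies slowly and $Q$ is already a good proposal, where the variance cannot be kept finite.

\section{Efficiency of flat-AMIS}\label{sect:flat}

A finite variance might still be large. In this section we show that, for $\lambda>1/2$ and a sufficiently large constant batch size, the flat rule is asymptotically as good as the best constant drift. By Eq.~(\ref{eq:moment}) that drift is $\mu$, and its ESS per sample is $1/c_2$.

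\begin{thrm}\label{thrm:flat}
Let $g=1$ and $d\geq1$, and let $h$ be given by Eq.~(\ref{eq:h}) with $\lambda>1/2$. Use the flat rule with a constant batch size $M\geq1+\lambda$. Then $\sup_k\E[(Y^k_1)^2]<\infty$, and
\begin{align*}
\lim_{K\to\infty}\frac{\ESS_K}{n_K}=\frac1{c_2}=\left(\frac{1+2\lambda}{(1+\lambda)^2}\right)^{d/2}.
\end{align*}
\end{thrm}
\begin{proof}
See Appendix~\ref{appendix}.
\end{proof}

For this family of integrands, Theorem~\ref{thrm:flat} is a mean square version of the oracle property of \cite{delyon}, without a compact parameter set.

\begin{rmrk}
The consistency proof of \cite[Theorem 1]{tk} needs only $\sup_k\E[(Y^k_1)^r]<\infty$ for some $r>1$. Theorem~\ref{thrm:flat} verifies this with $r=2$ although the drifts are unbounded. Now let $d\geq2$, and switch to the ESS-optimized rule without changing anything else. The proof of Lemma~\ref{lemm:ess} and Lemma~\ref{lemm:values}(i) show that, for every $r>1$, we then have $\E[(Y^k_1)^r]=\infty$ for all large $k$.
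\end{rmrk}

\section{The benchmark example}\label{sect:exmp}

In this section we apply the results to the problem on which discarding was tested. All numbers below are rounded values of exact formulas.

\begin{exmp}
The benchmark of \cite[Section 7]{tk} is Eq.~(\ref{eq:h}) with $\lambda=1$, $d=3$ and $z=(2,2,2)$. Here $\kappa(r)=2r(r-1)/(1+r)$ and $\Gamma^\star=1+\sqrt2$.

The first experiment there uses $g=1$, with $N_k=1$ for the ESS-optimized rule and for $t_k=\lceil k/2\rceil$. The second uses $g=(1,x)$. By Theorem~\ref{thrm:inf}, these discarding algorithms all have $\ESS_K=0$ for $K\geq2$. By Remark~\ref{rmrk:balance}, the balance heuristic has $\ESS_K>0$ in both experiments. For $g=1$ and $N_1=1$ we have $\Gamma^+_K=1$, so the best index of any discarding rule is $(3+\sqrt{17})/4\approx1.78$.

Now take $g=1$ and $N_k=2$. Lemma~\ref{lemm:values} gives $\Gamma^+_K=2$ and $\Gamma^-_K=2/(K-1)$, so that
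\begin{align*}
r_K(\text{flat})=1+\sqrt2,\qquad r_K(\text{ESS-optimized})=\frac{K+\sqrt{K^2+4K-4}}{2(K-1)};
\end{align*}
see Table~\ref{tab}. The flat rule has $\ESS_K/n_K\to(3/4)^{3/2}\approx0.65$ by Theorem~\ref{thrm:flat}.\footnote{The optimal slope is quoted in \cite{tk} as $(3/4)^d$. Eq.~(\ref{eq:moment}) gives $(3/4)^{d/2}$.} The ESS-optimized rule has $\ESS_K=0$ for all $K\geq3$.

Finally, $\kappa(r)=\Gamma^\star$ at $r\approx2.66$. So with $g=1$, no rule and no batch sizes keep the third moment finite at all iterations.
\end{exmp}

\begin{table}[h]
\caption{Moment index $r_K$ on the benchmark, with $g=1$ and $N_k=2$.\label{tab}}
\begin{center}
\begin{tabular}{r|cccccc}
$K$ & 2 & 3 & 10 & 25 & 50 & 100\\\hline
flat & 2.41 & 2.41 & 2.41 & 2.41 & 2.41 & 2.41\\
ESS-optimized & 2.41 & 1.78 & 1.20 & 1.08 & 1.04 & 1.02
\end{tabular}
\end{center}
\end{table}

\begin{rmrk}
For $g=1$ and bounded $h$, projecting each $A_k$ onto the ball of radius $C$ around $0$ makes all moments finite. For each realization of the noise, however, the projected and the original algorithm agree up to iteration $K$ once $C$ is large. By Fatou's lemma, wherever we have shown the variance to be infinite, the variance of the projected algorithm tends to infinity with $C$. In these cases a variance bound must therefore depend on the bound on the drift.
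\end{rmrk}

\appendix

\section{Proofs}\label{appendix}

\begin{proof}[Proof of Lemma~\ref{lemm:values}]
(i) For a unit vector $e$, the ladder $b_{l+1}=b_l+e/N_l$ has $\eta_l=1/N_l$, cost $H_K$ and $|b_K|=H_K$. By scaling, $\Gamma^-_K\leq1/H_K$.

Conversely, consider step $l$ of any ladder, and let $v_l$ be as in the proof of Lemma~\ref{lemm:ess}. The points $b_{l+1}$ and $b_l+\eta_lv_l$ have the same distance to $-b_l/\lambda$, so $\ell(b_l,\cdot)$ takes the same value at both. With $q_l=|b_{l+1}-b_l|^2-\eta_l^2$, this reads
\begin{align*}
|b_{l+1}|^2=(|b_l|+\eta_l)^2+q_l/s.
\end{align*}
The step costs $N_l\eta_l^2+q_l$, and $q_l\geq0$ by the triangle inequality. Let $C$ be the cost of the previous steps, and suppose that $|b_l|^2\leq D_lC$. By the Cauchy--Schwarz inequality, $(|b_l|+\eta_l)^2\leq(D_l+1/N_l)(C+N_l\eta_l^2)$. So the same bound holds one step later, with
\begin{align*}
D_{l+1}=\max\left(D_l+1/N_l,\ 1/s\right).
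\end{align*}
The first step costs $N_1|b_2|^2$, so we can start from $D_2=1/N_1$. Thus $1/\Gamma^-_K\leq D_K\leq H_K+1/s$. If $1/N_1+1/N_2\geq1/s$, then $D_K=H_K$.

(ii) The choice $j=1$ costs $N_1$. For $j\geq2$ all terms of the cost are positive. The first and the last add up to $(N_1+1)\rho_1^2+s(1-\rho_1^2)\geq\min(N_1,s)$.

(iii) Put $\theta=\sqrt s-1$, so that $\Gamma^\star=s\sum_{m\geq0}\theta^{2m}$. The strict inequality is trivial if $\theta\geq1$. If $\theta<1$, take $j=K-1$ and $\rho_i=\theta^{j-i}$. These radii are admissible, because $\rho_i+\rho_{i-1}=\sqrt s\rho_i$. Their cost is strictly less than $\Gamma^\star+(N_1-(K-2)\lambda)\rho_1^2$, which is at most $\Gamma^\star$ when $K\geq2+N_1/\lambda$.

For the limit, take any sequence of admissible radii with $\rho_j=1$, with $N_1\to\infty$ and with bounded cost. Then $\rho_1\to0$. Admissibility implies that
\begin{align*}
\rho_{i-1}\geq\theta\rho_i-\sqrt\lambda\,\rho_1\qquad(2\leq i\leq j).
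\end{align*}
A radius that stays bounded away from zero is eventually different from $\rho_1$. By induction on $m\geq0$, we thus have $j-m\geq2$ eventually and $\liminf\rho_{j-m}\geq\theta^m$. So the lower limit of the cost is at least every partial sum of $s\sum_m\theta^{2m}$. If $\Gamma^\star=\infty$, this shows that no such sequence exists. In either case $\liminf_{N_1\to\infty}\inf_K\Gamma^+_K\geq\Gamma^\star$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thrm:flat}]
Put $Z_k=\exp(\kappa(2)|a_k|^2/2)$. We will show that $\E Z_k$ is finite and tends to $1$. This suffices: the $y^k_n-1$ are martingale differences, so by Eq.~(\ref{eq:moment})
\begin{align*}
n_K\Var[\hat\psi_K]\psi^{-2}=\frac1K\sum_{k\leq K}\left(c_2\E Z_k-1\right).
\end{align*}

The assumption $\lambda>1/2$ means that $\kappa(2)<s$. Choose $\gamma\in(\kappa(2),s)$ so close to $s$ that
\begin{align}\label{eq:gamma}
\alpha_\star:=(s-\gamma)/\lambda<\gamma-\kappa(2).
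\end{align}
Note that $\gamma>1$ and $\alpha_\star<1$. Let $f(x)=\exp(\gamma|x|^2/2)$. With sums over the first $k$ batches, put $S_k=\sum y^l_n$ and $V_k=\sum y^l_nf(x^l_n)$. Each term of $V_k$ has conditional mean $m=\int f\,d\mathcal N(0,I/s)<\infty$. By Jensen's inequality, $f(a_{k+1})\leq V_k/S_k$. Since $S_k$ is increasing,
\begin{align}\label{eq:U}
\max_{l\leq k+1}f(a_l)\leq U_k:=f(a_1)+\frac{V_1}{S_1}+\sum_{j=1}^{k-1}\frac{V_{j+1}-V_j}{S_j}.
\end{align}

\emph{The first batch.} Here $\log y^1_n=-\lambda|\xi^1_n|^2/2+\mathcal O(1+|\xi^1_n|)$ and $\log f(x^1_n)=\gamma|\xi^1_n|^2/2+\mathcal O(1+|\xi^1_n|)$. Moreover $S_1\geq\prod_n(y^1_n)^{w_n}$ for every probability vector $w$. The uniform vector and $M\geq s$ give
\begin{align}\label{eq:S1}
\E[S_1^{-q}]<\infty\qquad\text{for }1\leq q<s/\lambda.
\end{align}
Next take $w_1=\varepsilon$ and $w_n=(1-\varepsilon)/(M-1)$ for $n\geq2$. In the resulting bound on $\log(y^1_1f(x^1_1)/S_1)$, the coefficient of $|\xi^1_1|^2/2$ is $\gamma-\lambda+\lambda\varepsilon$. That of each other $|\xi^1_n|^2/2$ is $\lambda(1-\varepsilon)/(M-1)$. Both are less than $1$ for small $\varepsilon>0$. By symmetry $\E[V_1/S_1]<\infty$. Hence
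\begin{align}\label{eq:EU}
\E U_k=\mathcal O(1)+Mm\sum_{j<k}\E[1/S_j],
\end{align}
and in particular $\E U_k=\mathcal O(k)$.

\emph{The lower tail of $S_k$.} Let $B_k=\{S_k<n_k/2\}$ and fix $\beta\in(1,\gamma)$. Since $\kappa'(1)=1$, there is an $r\in(1,2]$ with $\nu:=\beta\kappa(r)/(\gamma(r-1))<1$. If $f(a_l)\leq k^\beta$, then the conditional $r$-th moment of $y_n^l$ is at most $L=c_rk^{\beta\kappa(r)/\gamma}$. Let $\tau=(4L)^{-1/(r-1)}$, which is a constant times $k^{-\nu}$. The inequality $e^{-x}\leq1-x+x^r$ for $x\geq0$ then gives
\begin{align*}
\E[\exp(-\tau y^l_n)\mid\mathcal F_{l-1}]\leq1-\tau+\tau^rL\leq\exp(-3\tau/4).
\end{align*}
By successive conditioning, $\E[\exp(-\tau S_k);\,\max_{l\leq k}f(a_l)\leq k^\beta]\leq\exp(-3\tau n_k/4)$. Two applications of Markov's inequality, with Eq.~(\ref{eq:U}), yield
\begin{align}\label{eq:bad}
\Pr(B_k)\leq k^{-\beta}\,\E U_k+\exp(-\tau n_k/4).
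\end{align}
The last term decays faster than any power of $k$.

\emph{Improving the bound on $\E U_k$.} Suppose that $\E U_k=\mathcal O(k^\alpha)$ with $0<\alpha\leq1$. By H\"older's inequality and Eqs.~(\ref{eq:S1}) and (\ref{eq:bad}),
\begin{align*}
\E[1/S_k]\leq\frac2{n_k}+\|1/S_1\|_q\Pr(B_k)^{1-1/q}=\mathcal O\big(k^{-1}+k^{-(\beta-\alpha)(1-1/q)}\big).
\end{align*}
Take $\beta$ close to $\gamma$ and $q$ close to $s/\lambda$, so that $1-1/q$ is close to $1/s$. Then Eq.~(\ref{eq:EU}) gives $\E U_k=\mathcal O(k^{\alpha'})$ for every $\alpha'>1-(\gamma-\alpha)/s$. The map $\alpha\mapsto1-(\gamma-\alpha)/s$ is an increasing contraction with fixed point $\alpha_\star$. Iterating from $\alpha=1$, we obtain $\E U_k=\mathcal O(k^\alpha)$ for every $\alpha>\alpha_\star$.

\emph{Uniform integrability.} By Eq.~(\ref{eq:gamma}) we can choose $\alpha>\alpha_\star$, $\beta\in(1,\gamma)$ and $p\in(\kappa(2)/\gamma,1)$ with $\alpha<\beta(1-p)$. Split according to $B_k$, and use Jensen's and H\"older's inequalities:
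\begin{align*}
\E[f(a_{k+1})^p]\leq\E[(2V_k/n_k)^p]+(\E U_k)^p\Pr(B_k)^{1-p}\leq(2m)^p+\mathcal O\big(k^{\alpha-\beta(1-p)}\big).
\end{align*}
This is bounded in $k$. So the variables $Z_k=f(a_k)^{\kappa(2)/\gamma}$ are uniformly integrable.

\emph{Convergence.} The vectors $y^l_nx^l_n$ have conditional mean zero. A Gaussian integral bounds their conditional second moments by a constant times $(1+|a_l|^2)Z_l$, and hence by a constant times $f(a_l)^p$. So $S_ka_{k+1}=\sum y^l_nx^l_n$ is $\mathcal O(\sqrt k)$ in $L^2$. Since $\Pr(B_k)\to0$, it follows that $a_k\to0$ and $Z_k\to1$ in probability. By uniform integrability, $\E Z_k\to1$.
\end{proof}

\end{document}
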